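# OVER-RELAXED MULTI PARAMETER PROXIMAL POINT ALGORITHMS IN $L^p$: THE ASYMPTOTIC THRESHOLD FOR SLOWLY VARYING STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the algorithm $x_{n+1}=\alpha_nu+\lambda_nx_n+\gamma_nJ_{\beta_n}x_n+e_n$ for $m$-accretive operators in $L^p$. We assume that $\gamma_n\to\gamma\ge1$, that the steps $\beta_n$ stay away from zero with $\beta_{n+1}/\beta_n\to1$, and that $\alpha_n$ and $e_n$ satisfy the usual conditions. We prove that the supremum of those $\gamma$ which give strong convergence for every operator with a zero is $1+(\frac12+o(1))\sqrt{(\log p)/p}$ as $p\to\infty$. The iteration maps need not be nonexpansive in this range. The condition on $\beta_{n+1}/\beta_n$, which is redundant in Hilbert space, is essential here: without it, divergence can occur already at $\gamma=1+(1+o(1))(\log p)/p$.

*2020 Mathematics Subject Classification.* 47J25, 47H06, 47H09.

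*Key words and phrases.* accretive operator, proximal point algorithm, over-relaxation, control conditions.

## 1. Introduction

Let $X$ be a closed subspace of a real Lebesgue space $L^p$, where $2\le p<\infty$. Write $x^\sharp=|x|^{p-2}x$ and $\langle a,f\rangle=\int af$. An operator $A:D(A)\subset X\to2^X$ is accretive if
$$\langle w-w',(y-y')^\sharp\rangle\ge0\quad\text{whenever } w\in Ay,\ w'\in Ay'.$$
It is $m$-accretive if, in addition, $I+\beta A$ is onto for every $\beta>0$. The resolvents $J_\beta=(I+\beta A)^{-1}$ are then nonexpansive maps of $X$. Every Lipschitz accretive map $X\to X$ is $m$-accretive, and for $p=2$ the $m$-accretive operators are the maximal monotone ones. The basic problem is to find a point of $F:=A^{-1}(0)$.

The proximal point algorithm $x_{n+1}=J_{\beta_n}x_n$ of Martinet [11] and Rockafellar [17] need not converge strongly, as Güler [9] showed. Kamimura and Takahashi [10] and Xu [19] obtained strong convergence by adding an anchor $u$. Yao and Noor [21] then introduced the multi parameter scheme
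$$x_{n+1}=\alpha_nu+\lambda_nx_n+\gamma_nJ_{\beta_n}x_n+e_n,\qquad \alpha_n+\lambda_n+\gamma_n=1. \tag{1}$$
It is usually studied under the assumptions
$$\alpha_n\in(0,1),\quad \alpha_n\to0,\quad \sum_n\alpha_n=\infty,\quad \inf_n\beta_n>0, \tag{2}$$
together with one of the error conditions
$$(E1)\ \sum_n\|e_n\|<\infty,\qquad\qquad (E2)\ \|e_n\|/\alpha_n\to0.$$

Working in Hilbert space, Yao and Noor also required (C1) $\beta_{n+1}-\beta_n\to0$. Boikanyo and Moroşanu [3] proved strong convergence for $\lambda_n\ge0$ and $\liminf\gamma_n>0$ under
$$(C2)\ \lim_{n\to\infty}\frac{\beta_{n+1}}{\beta_n}=1,$$
and compared this with the weaker condition
$$\lim_{n\to\infty}\Big(\frac1{\beta_{n+1}}-\frac1{\beta_n}\Big)=0. \tag{3}$$
Wang and Cui [18] showed that neither condition is needed there; see [7] for a quantitative version. For $\lambda_n=0$, Aoyama and Toyoda [1] reached the same conclusion in a class of Banach spaces containing $L^p$.

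The proof in [3] uses the fact that, in Hilbert space, the relaxed resolvent
$$(1-\gamma)I+\gamma J_\beta \tag{4}$$
is nonexpansive up to $\gamma=2$. The same fact permits over-relaxation, that is, $\gamma>1$ and $\lambda_n<0$. See Eckstein and Bertsekas [8] and, for anchored schemes, [6, 20]. In $L^p$ one can use the theory of averaged maps [2] as long as (4) is nonexpansive. For conditional expectations a small amount of over-relaxation is known to preserve this property [13, Section 10.4]. However, (4) can increase the distance to a zero already for $\gamma=1+(1+o(1))(\log p)/p$. This leads to two questions. How far can (1) be over-relaxed in $L^p$? Does the answer depend on (C2)?

Call $\gamma\ge1$ *admissible* for $p$ if (1) converges strongly in every $X$, for every $m$-accretive $A$ with $F\neq\emptyset$ and all $u,x_0\in X$, whenever $\gamma_n\to\gamma$ and (2), (C2) and one of (E1), (E2) hold. Let $\Gamma_p$ be the supremum of the admissible values. Our main result, which combines Theorems 8 and 10, is
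$$\Gamma_p=1+\Big(\frac12+o(1)\Big)h_p\quad\text{as }p\to\infty,\qquad h_p:=\sqrt{\frac{\log p}{p}}. \tag{5}$$
The counterexample giving the upper bound has constant steps and no errors. If (C2) is weakened to (3), the admissible over-relaxation drops to at most $(1+o(1))h_p^2$ (Example 11). For large $p$, condition (C2) thus changes the order of magnitude of the answer. To our knowledge, no convergence theorem for (1) with general $m$-accretive operators was available in the range where (4) can be expansive.

A single step may move away from $F$, so we compare iterates that are up to a constant times $1/h_p$ steps apart. We show that, on average, the orbit keeps a definite speed over such a stretch. It then dissipates more than the individual steps can gain. Comparisons in two indices go back to Crandall and Liggett [5], and the linear growth of $\|x_{n+j}-x_n\|$ in $j$ for firmly nonexpansive maps to Reich and Shafrir [16]. The counterexample has one coordinate for each pair of iterates, as in the $\ell^\infty$ constructions of Bravo and Cominetti [4], and it uses a variant of McShane's extension formula [12].

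## 2. Preliminaries

In this section $c\in(0,\frac12)$ is fixed, and
$$\tau=ch_p,\qquad \mu=\frac1{2c^2}>2,\qquad\text{so that}\quad \mu\tau^2=\frac{\log p}{2p}.$$
For $z\ne0$, let $z^*=z^\sharp/\|z\|^{p-1}$ be the norming functional of $z$. Put
$$R(y,a)=\|y+a\|^p-\|y\|^p-p\langle a,y^\sharp\rangle,\qquad \chi(t)=|1+t|^p-1-pt .$$
Then $R(y,a)$ is the integral of a nonnegative function, which equals $|y|^p\chi(a/y)$ where $y\neq0$. Let $\psi(t)=|t|^{p/2-1}t$ be the Mazur map.

**Lemma 1.** *For $p\ge2$ and $y,a\in L^p$,*
$$2^{-p}\|a\|^p\le\|\psi(y+a)-\psi(y)\|_2^2\le2R(y,a)\le p^2(\|y\|+\|a\|)^{p-2}\|a\|^2 .$$

*Proof.* The first inequality follows from $|s-t|^{p/2}\le2^{p/2}|\psi(s)-\psi(t)|$. The last follows from Taylor's formula and Hölder's inequality. For the middle one, it suffices to show that $(\psi(s)-1)^2\le2\chi(s-1)$. If $s\ge0$, Bernoulli's inequality gives this even without the factor $2$. If $s<0$, the left side is at most $2(|s|^p+1)\le2\chi(s-1)$. ∎

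**Lemma 2.** *If $p$ is large enough, depending on $c$, then for $|\kappa|\le\tau$ and $y,a\in L^p$,*
$$R(y,-\kappa a)\le\tfrac12R(y,a)+(2/\tau)^p\|a\|^p .$$

*Proof.* We compare the integrands. Where $|a|\ge\tau|y|$, the left one is at most $2(|y|+\tau|a|)^p\le(2/\tau)^p|a|^p$.

Elsewhere $t=a/y$ satisfies $|t|<\tau$, so
$$\chi(-\kappa t)\le\tfrac12\tau^2(pt)^2e^{p\tau^2}=\tfrac12\tau^2(pt)^2p^{c^2}.$$
On $[-1/p,1/p]$ we have $\chi''\ge p^2/3$. By convexity,
$$\chi(t)\ge\tfrac16\min\{(pt)^2,p|t|\}\ge\frac{(pt)^2}{6p\tau}.$$
Hence $\chi(-\kappa t)\le3p^{1+c^2}\tau^3\chi(t)$, and the coefficient tends to zero as $p\to\infty$. ∎

The next inequality is the source of the constant $\frac12$ in (5).

**Lemma 3.** *Let $K,\varepsilon>0$, and let $p$ be large enough, depending on $c,K,\varepsilon$. Suppose that $z,a\in L^p$, $0<\|z\|\le K/\tau$, $\|a\|\le1$ and $0\le\kappa\le\tau$. Then, with $q=\langle a,z^*\rangle$,*
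$$\|z-\kappa a\|-\|z+a\|+(1+\kappa)q\le\tau\big[(1+q-\mu\tau\|z\|)_++\varepsilon\big].$$

*Proof.* The function $\kappa\mapsto\|z-\kappa a\|+\kappa q$ is convex and is minimal at $0$, so we may take $\kappa=\tau$. The left side is then $\Delta_--\Delta_+$, where
$$\Delta_-=\|z-\tau a\|-\|z\|+\tau q\in[0,\tau(1+q)],\qquad \Delta_+=\|z+a\|-\|z\|-q\ge0 .$$
The claim is clear if $\mu\tau\|z\|\le\varepsilon$ or $\Delta_+\ge2\tau$. In the remaining case $\Delta_\pm\le 2\tau$, and $d=1/\|z\|$ lies between two constant multiples of $\tau$. All error terms below are uniform in $z$ and $a$ as $p\to\infty$.

Put
$$w=dz,\qquad m=dq,\qquad g=\frac{da-mw}{1+m},\qquad \tau'=\frac{\tau(1+m)}{1-\tau m}.$$
Then $\|w\|=1$, $\langle g,w^\sharp\rangle=0$, $\|g\|=O(\tau)$, and
$$d\Delta_+=(1+m)(\|w+g\|-1),\qquad d\Delta_-=(1-\tau m)(\|w-\tau'g\|-1).$$
Both norms on the right are therefore $1+O(\tau^2)$, and
$$d(\Delta_--\Delta_+)=\|w-\tau'g\|-\|w+g\|+O(\tau^3). \tag{6}$$

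Let $G=\{w\ne0,\ |a|\le(1+\tau)|w|\}$. The restriction of $w-\tau'g$ to the complement of $G$ has norm at most $(1+\tau)^{-1}+O(\tau^2)\le1$. On $G$, the function $t=g/w$ satisfies $|t|=O(\tau)$ and
$$-t\le t_0:=\frac{d(1+\tau+q)}{1+m}.$$
At each point of $G$, either $-p\tau't\le\frac12$, or $\chi(t)\ge-pt-1\ge1/(4\tau)$. In both cases
$$|1-\tau't|^p\le e^{-p\tau't}\le2+4\tau e^{p\tau't_0}\chi(t).$$
Multiply by $|w|^p$ and integrate. Since $R(w,g)=\|w+g\|^p-1$, we get
$$\|w-\tau'g\|^p\le3+4\tau e^{p\tau't_0}(\|w+g\|^p-1)\le4\max\{1,\tau e^{p\tau't_0}\}\,\|w+g\|^p .$$
Now $\tau't_0=\tau d(1+q)+O(\tau^3)$, $p^{-1}\log\tau=-\mu\tau^2+o(\tau^2)$ and $p^{-1}=o(\tau^2)$. Taking $p$th roots gives
$$\|w-\tau'g\|-\|w+g\|\le\big(\tau d(1+q)-\mu\tau^2\big)_++o(\tau^2).$$
Insert this in (6) and divide by $d$. ∎

In the following lemma, $z_j$ represents the displacement of an orbit over $j$ steps. The vectors $b_0$ and $b_j$ represent its velocities at the two ends.

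**Lemma 4.** *There is $M=M(c)$ with the following property for all large $p$. Put $L=\lceil M/\tau\rceil$ and $\delta=2^{-p}\tau^2$, and let $0\le\kappa\le\tau$. Let $z_j,b_j\in L^p$ $(0\le j\le L)$ satisfy $z_0=0$, $\|b_j\|\le1$ and $\|b_0\|\ge1-\delta$. Assume that, for $1\le j\le L$,*

(a) $\|z_j-\kappa b_j-z_{j-1}-b_{j-1}\|\le\delta$;

(b) $\|z_j-b_0\|\le\|z_{j-1}+\kappa b_0\|+\delta$;

(c) $\langle b_j-b_0,z_j^\sharp\rangle\ge-\delta$.

*Then $\|z_L\|\ge10/\tau$.*

*Proof.* Since $\mu>2$, we can fix $k\in(2/\mu,1)$. Put $\nu=(1-k)/6$ and $M=20/\nu$. Choose $\varepsilon>0$ with
$$5\varepsilon\le(k\mu-2)\nu,\qquad 3\varepsilon(M+1)\le\nu/2 .$$
These numbers depend only on $c$. By (a), $\|z_j\|\le2j\le4M/\tau$. We take $p$ so large that Lemma 3 holds with $K=4M$ and $\tau$ is small compared with these constants.

Define
$$t_j=\|z_j+b_j\|,\quad s_j=\|z_j+\kappa b_0\|,\quad v_j=t_j-s_j,\quad g_j=1-\mu\tau\|z_j\|.$$
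Then $v_0\ge1-2\tau$ and $v_j\le2$. By (a), $\|z_j\|\ge t_{j-1}-\tau-\delta$, and so
$$\|z_j\|-\|z_{j-1}\|\ge v_{j-1}-3\tau. \tag{7}$$

Suppose that $\|z_j\|\ge\frac12$, and put $P=\langle b_0,z_j^*\rangle$ and $Q=\langle b_j,z_j^*\rangle$. Our hypotheses give
$$P\ge\|z_j\|-\|z_j-b_0\|\ge v_{j-1}-3\tau,\qquad Q\le t_j-\|z_j\|\le v_j+\tau,\qquad Q-P\ge-\tau^2 .$$
Apply Lemma 3 at $z_j$, first with $a=-b_0$ and then with $a=b_j$, and add. Using (a) and (b), we obtain
$$v_{j-1}-v_j\le\tau\big[(g_j+Q)_++(g_j-P)_++2\varepsilon+4\tau\big].$$
If $v_j<v_{j-1}$, then $Q\le v_{j-1}+\tau$. Hence in all cases
$$v_{j-1}-v_j\le\tau(H_j+3\varepsilon),\qquad H_j:=(g_j+v_{j-1})_++(g_j-v_{j-1})_+ . \tag{8}$$

We prove by induction that, for $0\le j\le L$,
$$v_j\ge1-k+kg_j-2\tau\qquad\text{and}\qquad v_j\ge\nu. \tag{9}$$
This holds for $j=0$. Assume it for all indices below $j$. By (7), $\frac12\le\|z_1\|\le\dots\le\|z_j\|$, so (8) holds up to the index $j$.

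For $1\le i\le j$ we have $g_i\le g_{i-1}\le v_{i-1}+2\tau$, by (9) and $g_{i-1}\le1$. Thus $H_i\le2v_{i-1}+4\tau$. By (7), (8) and the choice of $\varepsilon$,
$$k(g_{j-1}-g_j)\ge k\mu\tau(v_{j-1}-3\tau)\ge\tau(2v_{j-1}+5\varepsilon-3\mu\tau)\ge v_{j-1}-v_j .$$
This proves the first part of (9).

For the second part, note that each step lowers $v$ by at most $6\tau$. If $v_{i-1}<2\nu$, then (9) gives $g_i\le g_{i-1}\le-3\nu$. In that case $H_i=0$, and the step lowers $v$ by at most $3\varepsilon\tau$. Counting from the last index at which $v\ge2\nu$, we find
$$v_j\ge2\nu-6\tau-3\varepsilon\tau L\ge\nu.$$

Finally, (7) and (9) yield $\|z_L\|\ge L(\nu-3\tau)\ge10/\tau$. ∎

We also need the theorem that identifies the limit of (1), and one consequence of it.

**Lemma 5** (Reich [15]). *Let $A$ be $m$-accretive in a uniformly smooth Banach space, with $F\ne\emptyset$. For every $u$, the strong limit $Q_Fu=\lim_{t\to\infty}J_tu$ exists and belongs to $F$.*

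The map $Q_F$ is the sunny nonexpansive retraction onto $F$. In Hilbert space it is the metric projection.

**Lemma 6.** *Let $A$ be $m$-accretive in $X$, with $F\neq\emptyset$ and $Q_Fu=0$. For every $\eta>0$ there is $C_\eta$ such that*
$$\langle u,y^\sharp\rangle\le\eta(1+\|y\|^p)+C_\eta\|w\|^p\quad\text{whenever } w\in Ay.$$

*Proof.* Let $z=J_tu$, with $t$ so large that $\|z\|\le1$. Since $(u-z)/t\in Az$, accretivity gives
$$\langle u-z,(y-z)^\sharp\rangle\le t\|w\|\,\|y-z\|^{p-1}.$$
We have the elementary estimate
$$\|x^\sharp-y^\sharp\|_{p/(p-1)}\le p(\|x\|+\|y\|)^{p-2}\|x-y\|. \tag{10}$$
It shows that $\langle u-z,(y-z)^\sharp\rangle$ differs from $\langle u,y^\sharp\rangle$ by at most $C\|z\|(1+\|y\|^p)$, where $C$ depends only on $p$ and $u$. By Lemma 5 we can fix $t$ with $C\|z\|\le\eta/2$. Young's inequality completes the proof. ∎

## 3. Main results

Let $A$ be $m$-accretive in $X$ with $0\in F$. For an arbitrary sequence $(x_n)$ in $X$, write
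$$y_n=J_{\beta_n}x_n,\qquad a_n=x_n-y_n\in\beta_nAy_n,\qquad x_n'=x_n-\gamma_na_n,\qquad r_n=x_{n+1}-x_n',$$
$$D_n=\|x_n\|^p-\|x_n'\|^p,\qquad \zeta_n=R(x_n',r_n).$$
The usual proofs rest on a lower bound for each $D_n$ by a positive multiple of $\|a_n\|^p$. In our range $D_n$ may be negative, but (C2) restores such a bound after summation.

**Proposition 7.** *Let $c\in(0,\frac12)$ and $\tau=ch_p$, with $p$ large enough depending on $c$. Assume (C2), $|\gamma_n-1|\le\tau$ and $\gamma_n\to1+\kappa\ge1$. Let $\rho_n>0$ satisfy $\rho_{n+1}/\rho_n\to1$. Then there is $C>0$ such that*
$$\sum_{n=0}^N\rho_n\big(\|a_n\|^p-D_n-C\zeta_n\big)\le C\quad\text{for all }N.$$

*Proof.* Put $R_n=R(y_n,a_n)$ and $R_n'=R(y_n,(1-\gamma_n)a_n)$. Accretivity and Lemma 2 give
$$D_n=R_n-R_n'+p\gamma_n\langle a_n,y_n^\sharp\rangle\ge\tfrac12R_n-(2/\tau)^p\|a_n\|^p. \tag{11}$$

Suppose that the conclusion fails for every $C$, and write $S=\sum_{n\le N}\rho_n\|a_n\|^p$. By (11), there is a sequence of values $N\to\infty$ along which
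$$\sum_{n\le N}\rho_nD_n<S,\qquad 1+\sum_{n\le N}\rho_n\zeta_n=o(S). \tag{12}$$
In the rest of this proof $p$ is fixed, and all limits are taken along this sequence. Since $S\to\infty$, any fixed number of initial terms contributes $o(S)$ to a sum. Hence, for a fixed nonnegative sequence $(s_n)$ and a fixed $j\geq0$,
$$\sum_{n=j}^N\rho_ns_{n-j}\le(1+o(1))\sum_{n=0}^N\rho_ns_n+o(S). \tag{13}$$

Take $L$ from Lemma 4. The families $(w_n)_{L\le n\le N}$ of elements of $L^p$ form another $L^p$ space under the norm
$$\Big(S^{-1}\sum_{n=L}^N\rho_n\|w_n\|^p\Big)^{1/p}.$$
In this space consider
$$z_j=(y_n-y_{n-j})_n,\qquad b_j=(-a_{n-j})_n,\qquad 0\le j\le L.$$
Then $\|b_0\|\to1$ and $\|b_j\|\le1+o(1)$. We have
$$y_{n+1}+a_{n+1}=y_n-\kappa a_n+\xi_n,\qquad \xi_n:=r_n+(1+\kappa-\gamma_n)a_n .$$
Lemma 1 gives $\|r_n\|^p\le2^{p+1}\zeta_n$. By (12) and (13), the families $(\xi_{n-j})_n$ therefore tend to zero in norm.

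We now check (a)–(c) of Lemma 4 with errors $o(1)$. First,
$$z_j-\kappa b_j-z_{j-1}-b_{j-1}=(\xi_{n-j})_n,$$
which gives (a) and also $\|z_j\|=O(1)$. Next, the $n$th entry of $z_j-b_0$ is
$$(y_{n-1}-y_{n-j}-\kappa a_{n-1})+\xi_{n-1}.$$
The bracket is the entry of $z_{j-1}+\kappa b_0$ with $n$ replaced by $n-1$, so (13) gives (b). Finally, accretivity gives
$$\langle a_n-a_{n-j},(y_n-y_{n-j})^\sharp\rangle\ge-\Big|\frac{\beta_n}{\beta_{n-j}}-1\Big|\,\|a_{n-j}\|\,\|y_n-y_{n-j}\|^{p-1}.$$
Thus (C2) and Hölder's inequality give (c).

After all the vectors are multiplied by a factor at most $1$ and tending to $1$, Lemma 4 applies. So, eventually,
$$\sum_{n=L}^N\rho_n\|y_n-y_{n-L}\|^p\ge(10/\tau)^pS. \tag{14}$$

The chain $y_{n-L},x'_{n-L},x_{n-L+1},y_{n-L+1},\dots,y_n$ has $3L$ links. Apply $\psi$ to it. Lemma 1 and the Cauchy–Schwarz inequality give
$$\|y_n-y_{n-L}\|^p\le2^p\,6L\sum_{i=n-L}^n(R_i+R_i'+\zeta_i).$$
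Together with Lemma 2 and (12)–(14), this yields
$$(5/\tau)^pS\le12L(L+1)\Big(\sum_{n\le N}\rho_nR_n+(2/\tau)^pS\Big).$$
For large $p$ we have $12L(L+1)\le p$ and $5^p/p-2^p\ge4^p$. Hence $\sum_{n\le N}\rho_nR_n\ge(4/\tau)^pS$. Now (11) gives $\sum_{n\le N}\rho_nD_n\ge S$, contrary to (12). ∎

**Theorem 8.** *For every $c\in(0,\frac12)$ there is $p_0$ such that the following holds for $p\ge p_0$. Let $X$ be a closed subspace of $L^p$, and let $A$ be $m$-accretive in $X$ with $F\ne\emptyset$. Given $u,x_0\in X$, define $(x_n)$ by (1), and assume* (i) *conditions (2) and (C2),* (ii) *(E1) or (E2),* (iii) *$\gamma_n\to\gamma$, where $1\le\gamma\le1+ch_p$. Then $(x_n)$ converges strongly to $Q_Fu$.*

*Proof.* By translation we may assume that $Q_Fu=0$. After increasing $c$ slightly and discarding finitely many terms, we may also assume that $|\gamma_n-1|\le ch_p\le1$ for all $n$. Here $r_n=\alpha_n(u-x_n)+e_n$, and
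$$\|x_{n+1}\|^p=\|x_n\|^p-D_n+p\langle r_n,(x_n')^\sharp\rangle+\zeta_n. \tag{15}$$

Put $W_n=1+\|x_n\|^p+\|a_n\|^p$. By Lemma 1 and $\|x_n'\|\le\|x_n\|+2\|a_n\|$, there is $C_1$ with
$$p\|x_n'\|^{p-1}\le C_1W_n,\qquad \zeta_n\le C_1(\alpha_n+\|e_n\|)^2W_n .$$
Set $\epsilon_n=2C_1\|e_n\|$ under (E1), and $\epsilon_n=0$ otherwise. Let
$$\rho_n=\prod_{i=0}^n(1-\alpha_i+\epsilon_i)^{-1},$$
and let $C$ be the constant given by Proposition 7 for these weights.

Fix $\eta\in(0,1)$. For large $n$,
$$p\langle e_n,(x_n')^\sharp\rangle+(1+C)\zeta_n\le(\tfrac\eta2\alpha_n+\epsilon_n)W_n .$$
By (10), there is $C_2$ with
$$\langle u-x_n,(x_n')^\sharp\rangle\le\langle u,y_n^\sharp\rangle-\|x_n\|^p+C_2\|a_n\|W_n^{(p-1)/p}.$$
Apply Lemma 6 with $w=a_n/\beta_n$, recalling that $\|y_n\|\le\|x_n\|$ and $\inf\beta_n>0$. With Young's inequality we obtain, for some $C_3=C_3(\eta)$,
$$p\langle u-x_n,(x_n')^\sharp\rangle\le-p\|x_n\|^p+\tfrac\eta2(1+\|x_n\|^p)+C_3\|a_n\|^p .$$

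Substitute these estimates in (15). The total coefficient of $\|a_n\|^p$ tends to zero. So, for large $n$,
$$\|x_{n+1}\|^p\le(1-\alpha_n+\epsilon_n)\|x_n\|^p+\eta\alpha_n+\epsilon_n+\big(\|a_n\|^p-D_n-C\zeta_n\big).$$
Multiply by $\rho_n$ and sum. Proposition 7 and the identity $\rho_n\alpha_n=\rho_n-\rho_{n-1}+\rho_n\epsilon_n$ give
$$\rho_N\|x_{N+1}\|^p\le C_4+\eta\rho_N+2\sum_{n\le N}\rho_n\epsilon_n ,$$
where $C_4$ does not depend on $N$.

We have $\rho_N\to\infty$, and $\rho_n/\rho_N\le\prod_i(1+\epsilon_i)<\infty$ for $n\le N$. By dominated convergence the last sum is $o(\rho_N)$. Therefore $\limsup\|x_n\|^p\le\eta$. Since $\eta$ was arbitrary, $x_n\to0$. ∎

The same estimate applies to the over-relaxed algorithm without an anchor.

**Corollary 9.** *Let $p$, $X$, $A$, $(\beta_n)$ and $(\gamma_n)$ be as in Theorem 8, and let $x_{n+1}=(1-\gamma_n)x_n+\gamma_nJ_{\beta_n}x_n$. Then $\sum_n\|x_n-J_{\beta_n}x_n\|^p<\infty$, and $\lim\|x_n-z\|$ exists for every $z\in F$. If $X=\ell^p$, then $(x_n)$ converges weakly to a point of $F$.*

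*Proof.* Translate $z$ to $0$ and use Proposition 7 with $\rho_n=1$. Here $\zeta_n=0$ and the $D_n$ telescope, so $\sum\|a_n\|^p<\infty$. Then (11) shows that $\|x_n\|$ converges. Also $\|x_n-J_1x_n\|\le(2+\beta_n^{-1})\|a_n\|\to0$. In $\ell^p$, weak convergence now follows from Opial's argument [14]. ∎

We next show that the constant $\frac12$ is optimal in both statements.

**Theorem 10.** *For every $c>\frac12$ there is $p_1$ such that the following holds for $p\ge p_1$ and $\gamma\ge1+ch_p$. On every infinite-dimensional space $L^p$ there are a Lipschitz $m$-accretive operator $A$ with exactly one zero, a nonconstant periodic sequence $(\bar x_n)$, and $\bar\alpha>0$ with this property. If*
$$u=0,\quad x_0=\bar x_0,\quad \beta_n=1,\quad \gamma_n=\gamma,\quad e_n=0,\quad 0\le\alpha_n\le\bar\alpha,\quad \alpha_n\to0,$$
*then the sequence (1) satisfies $x_n-\bar x_n\to0$. In particular, it does not converge even weakly.*

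*Proof.* **Step 1: a metric on a cycle.** Choose $\mu\in(1/(2c^2),2)$. Since $\mu<2$, there are $\eta\in(0,1)$ and $T>0$ for which the function
$$\Phi(t)=\frac{1-\eta}\mu\left(1-\frac{\cosh\big(\sqrt{2\mu}\,(t-T/2)\big)}{\cosh\big(\sqrt{2\mu}\,T/2\big)}\right),\qquad 0\le t\le T,$$
has $\Phi'(0)=1$. It is symmetric about $T/2$ and vanishes at both ends. For some $\eta_0>0$,
$$\Phi''=-2(1-\eta)+2\mu\Phi\le-\eta_0 .$$
These constants, and those implicit in $O(\cdot)$ below, depend only on $c$.

Let $N$ be the least positive integer with $\kappa:=T/N<ch_p$, and put
$$\vartheta=\mu\kappa^2,\qquad \sigma=\eta\vartheta,\qquad \delta=\tfrac14\min\{\eta,\eta_0\}\kappa,\qquad \phi(j)=\Phi(\kappa j)/\kappa .$$
For large $p$ we have $p\vartheta\ge\frac12\log p$ and $N^2\le p$. Moreover, $\phi(j)\le\min\{j,1/(\mu\kappa)\}$, and $\phi(j)=j+O(\kappa)$ for $j=1,2$. For $0<j<N$, concavity and the equation for $\Phi$ give
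$$(1-\vartheta)\big(\phi(j-1)+\phi(j+1)\big)-2\phi(j)\ge-2(1-\eta)\kappa-O(\kappa^2). \tag{16}$$

Extend $\phi$ with period $N$, and set $d(k,l)=\phi(k-l)$ on $\mathbb Z_N$. Three distinct points cut the cycle into arcs of lengths $s$, $t$ and $N-s-t$. For large $p$,
$$\phi(s)+\phi(t)-\phi(s+t)\ge\eta_0\kappa st\ge3\vartheta\big(\phi(s)+\phi(t)\big)+2\delta .$$
Consequently, every function $\hat d$ that vanishes on the diagonal and satisfies
$$(1-3\vartheta)d-\delta\le\hat d\le d \tag{17}$$
off the diagonal obeys the triangle inequality, whether or not it is symmetric.

**Step 2: one coordinate for each pair.** Let $\mathcal I$ be the set of two-element subsets of $\mathbb Z_N$. For $i=\{n,m\}$ and $i'$ in $\mathcal I$, put
$$\omega_{ii'}=\begin{cases}1-\vartheta,&\text{if } i'\text{ is }\{n-1,m\},\ \{n,m-1\}\text{ or }\{n-1,m-1\},\\ 1-3\vartheta,&\text{otherwise.}\end{cases}$$

Fix $i=\{n,m\}$, labelled so that $n-m\equiv j$ with $1\le j\le N/2$. In this step we rotate the indices so that $m=0$ and $n=j$. Define $\hat d(j,0)=\phi(j)$. For all other ordered pairs of distinct points, define
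$$\hat d(k,l)=\omega_{i,\{k,l\}}\,d(k,l)-\delta.$$
Then (17) holds and $\hat d=d+O(\kappa)$.

We construct $f=f_i:\mathbb Z_N\to\mathbb R$ with
$$f(k)-f(l)\le\hat d(k,l)\quad\text{for all }k,l. \tag{18}$$
Suppose that (18) holds on a subset. By the triangle inequality, the permitted values at a new point $k$ form the nonempty interval
$$\Big[\max_l\big(f(l)-\hat d(l,k)\big),\ \min_l\big(f(l)+\hat d(k,l)\big)\Big].$$
Start with $f(0)=0$ and $f(j)=\phi(j)$, and make the following choices in order.

1. If $j\ge2$, take $f(j-1)$ as large as permitted. By the triangle inequality, $f(j-1)=\hat d(j-1,0)$. This formula also holds for $j=1$.

2. Take $f(-1)$ as small as permitted. The maximum is attained at $l=j$. Indeed, the term with $l=0$ is no larger, by the triangle inequality. For $j\ge2$, the term with $l=j-1$ equals $(1-\vartheta)(\phi(j-1)-\phi(j))$, which is no larger by concavity. Thus $f(-1)=\phi(j)-\hat d(j,-1)$. Since $j\le N/2$, we have $f(-1)\le O(\kappa)$.

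3. If $j\ge3$, take $f(j-2)$ as small as permitted. Using $f(j)\le f(j-1)+1$ and $f(j-1)\ge0$, we see that each of the four terms in the maximum is at most $f(j-1)-1+O(\kappa)$. So $f(j-1)-f(j-2)\ge1-O(\kappa)$. For $j=1,2$ this inequality follows from the values already chosen.

4. Take $f(-2)$ as large as permitted. All earlier values are at least $f(-1)-O(\kappa)$, and $\hat d\ge1-O(\kappa)$ off the diagonal. So $f(-2)-f(-1)\ge1-O(\kappa)$.

Give $f$ any permitted values at the remaining points, one at a time.

**Step 3: the periodic orbit.** In $E=\ell^p(\mathcal I)$, define
$$y_k=(f_i(k))_{i\in\mathcal I},\qquad a_k=\sum_{s\ge0}(-\kappa)^s(y_{k-s-1}-y_{k-s}),\qquad \bar x_k=y_k+a_k,\qquad b_k=a_k-\sigma y_k .$$
Then
$$\bar x_{k+1}=\bar x_k-(1+\kappa)a_k. \tag{19}$$
We have $\|y_k-y_{k-1}\|_\infty\le1$ and $\sigma\|y_k\|_\infty\le\eta\kappa$, so $\|b_k\|_\infty\le2$.

For $i=\{n,m\}$ as in Step 2, the four choices and (16) give
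$$(a_n-a_m)_i\ge\hat d(j-1,0)+\hat d(j,-1)-2\phi(j)+2\kappa-O(\kappa^2)\ge2\eta\kappa-2\delta-O(\kappa^2)\ge\eta\kappa .$$
Since $\sigma\phi(j)\le\eta\kappa$, it follows that $(b_n)_i\ge(b_m)_i$.

For $h\in E$, put
$$|h|_{(i)}=\max_{i'}\omega_{ii'}|h_{i'}|,\qquad g_i(h)=\big(|h|_{(i)}-h_i\big)_+ .$$
The function $g_i$ is subadditive, and $g_i(h)\le2\|h\|$. The coordinate $\{k,l\}$ of $y_k-y_l$ has modulus $d(k,l)$. Hence (18) gives $g_i(y_k-y_l)\ge\delta$ for all $k\neq l$ with $(k,l)\ne(n,m)$. We conclude that, for every $i$ and all $k\ne l$,
$$(b_k)_i\ge(b_l)_i\qquad\text{or}\qquad g_i(y_k-y_l)\ge\delta. \tag{20}$$

**Step 4: the operator.** Let $\Lambda=12/\delta$, and define $B:E\to E$ by
$$(By)_i=\max_{l\in\mathbb Z_N}\Big[(b_l)_i-\Lambda\big(g_i(y-y_l)-\delta/3\big)_+\Big].$$
This map is Lipschitz. If $\|y-y_k\|\le\delta/6$, the term with $l=k$ equals $(b_k)_i$. By (20), every other term is at most $(b_k)_i$ or at most $-2$. Thus $By=b_k$ on this ball.

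Let $h=y-y'$. Subadditivity gives $(By-By')_i\ge-\Lambda g_i(h)$. Interchanging $y$ and $y'$ when $h_i<0$, we obtain
$$(By-By')_i\,|h_i|^{p-2}h_i\ge-\Lambda\big(|h|_{(i)}-|h_i|\big)_+|h_i|^{p-1}\ge-\frac\Lambda p\,|h|_{(i)}^p\ge-\frac\Lambda p\sum_{i'}\omega_{ii'}^p|h_{i'}|^p .$$
For a fixed $i'$, at most three indices $i$ have $\omega_{ii'}=1-\vartheta$. Hence
$$\sum_i\omega_{ii'}^p\le3e^{-p\vartheta}+N^2e^{-3p\vartheta}\le4p^{-1/2}.$$
Both $\delta\sqrt p$ and $\sigma p$ tend to infinity with $p$. So, for large $p$,
$$\langle By-By',h^\sharp\rangle\ge-\frac{48}{\delta p^{3/2}}\|h\|^p\ge-\frac\sigma2\|h\|^p .$$

Therefore $A_0=B+\sigma I$ is Lipschitz and strongly accretive. Its resolvents $J^0_\beta$ are strict contractions, so it has exactly one zero. For $\|h\|\le\delta/6$ we have $J_1^0(\bar x_k+h)=y_k+h/(1+\sigma)$. By (19), the map $U=I-(1+\kappa)(I-J_1^0)$ satisfies, for such $h$,
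$$U(\bar x_k+h)=\bar x_{k+1}+qh,\qquad q=\frac{1-\kappa\sigma}{1+\sigma}\in(0,1). \tag{21}$$
The points $y_k=J_1^0\bar x_k$, $k\in\mathbb Z_N$, are distinct, so $(\bar x_k)$ is not constant.

Identify $E$ with the span of finitely many disjointly supported unit vectors in $L^p$, and let $P$ be a projection of norm one onto $E$. Put
$$t=\frac{1+\kappa}\gamma\in(0,1),\qquad A=\frac t{1-t}\big(I-J^0_{1-t}P\big).$$
This operator is Lipschitz and $m$-accretive, and it has the same zeros as $A_0$. If $x=y+A_0y\in E$ and $w=y+(1-t)A_0y$, then $w+Aw=x$. Hence $J_1=(1-t)I+tJ_1^0$ on $E$, and (1) becomes
$$x_{n+1}=Ux_n-\alpha_nx_n.$$
By (21), there is a constant $C$ such that
$$\|x_{n+1}-\bar x_{n+1}\|\le q\|x_n-\bar x_n\|+C\alpha_n$$
as long as $\|x_n-\bar x_n\|\le\delta/6$. Take $\bar\alpha=(1-q)\delta/(6C)$. Then this bound persists for all $n$, and $\alpha_n\to0$ gives $x_n-\bar x_n\to0$. ∎

Theorems 8 and 10 prove (5). The following example shows that Theorem 8 fails if (C2) is replaced by (3).

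**Example 11.** Let $p>2$ and
$$\gamma_0:=p(p-1)^{1/p-1}<\gamma\le2 .$$
Note that $\gamma_0=1+(1+o(1))(\log p)/p$ as $p\to\infty$. Put $r=(p-1)^{-1/p}$, and define $Q$ on the plane $\ell^p_2$ by
$$Q(s,t)=(s,t)\ \text{ if } t\ge rs,\qquad Q(s,t)=\frac{s+r^{p-1}t}{1+r^p}\,(1,r)\ \text{ if } t\le rs.$$
The two linear pieces have norm one and agree on the dividing line, so $Q$ is nonexpansive. Let $Q_k$ act on $\ell^p$ as $Q$ in the coordinates $k,k+1$ and as the identity in the others. The operator
$$A=\sum_{k\ge0}4^{-k^2}(I-Q_k)$$
is Lipschitz, accretive and positively homogeneous, and $A0=0$. Take $\beta_n=2^{n^2+(n+1)^2}$, which satisfies (3).

With $g=\gamma/\gamma_0\in(1,2]$ and $b=1-\gamma/p$, set
$$w_n=(b,bg,\dots,bg^{n-1},g^n,0,\dots).$$
A direct computation gives $w_{n+1}=(1-\gamma)w_n+\gamma Q_nw_n$. Consider the point
$$y=Q_nw_n+\frac{w_n-Q_nw_n}{1+2^{2n+1}}.$$
Its coordinates $0,\dots,n$ are positive and nondecreasing, and those after $n+1$ vanish. So $Q_ky=y$ for $k\ne n,n+1$. Also $Q_ny=Q_nw_n$. It follows that
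$$y+\beta_nAy=w_n+2^{-2n-1}(y-Q_{n+1}y),$$
and therefore $\|J_{\beta_n}w_n-Q_nw_n\|\le2\cdot4^{-n}\|w_n\|$.

Now let $u=0$, $\alpha_n=1/(n+2)$ and $\gamma_n=(1-\alpha_n)\gamma$. The sequence $x_n=w_n/(n+1)$ satisfies (1) with $\|e_n\|\le2^{2-n}$, so both (E1) and (E2) hold. Nevertheless,
$$\|x_n\|\ge\frac{g^n}{n+1}\to\infty.$$
The same computation shows that the map (4) can increase the distance to a zero when $\gamma_0<\gamma\le2$.

**Remark 12.** There are absolute constants $c_1,c_2>0$ such that $c_1h_p\le\Gamma_p-1\le c_2h_p$ for all $p\ge2$. By (5), it suffices to consider $p$ in a bounded interval.

There $\chi(t)$ is uniformly comparable to $t^2+|t|^p$. Hence $R(y,-\kappa a)\le\frac12R(y,a)$ whenever $|\kappa|$ is below some $\kappa_0>0$; compare [13, Section 10.4]. For $|\gamma_n-1|<\kappa_0$ this gives $D_n\ge2^{-p-2}\|a_n\|^p$, which can replace Proposition 7 in the proof of Theorem 8. In the other direction, large multiples of the identity show that $\Gamma_p\le2$.

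We have not determined $\Gamma_p$ exactly for any fixed $p>2$, and our arguments do not cover $1<p<2$.
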